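\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{A Short Proof of the Rate-Distortion-Perception Tradeoff for Gaussian Vector Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the characterization, due to Qian \emph{et al.}, of the information rate-distortion-perception (RDP) function of a nondegenerate Gaussian vector source under squared-error distortion. Perception is measured either by the Kullback-Leibler (KL) divergence of the reconstruction from the source or by the squared Wasserstein-2 distance, and one argument in two steps covers both. First, regressing each source component on the matching component of an arbitrary reconstruction reduces the problem to a finite-dimensional program. This needs no preliminary passage to Gaussian reconstructions, no determinant inequality and no theorem on optimal transport. Second, completing one square splits the Lagrangian of each component into three terms that can be minimized simultaneously. This gives the generalized reverse water-filling solution without any boundary analysis. In particular, when the distortion and perception budgets are positive and both constraints are active, every component has a positive rate. The same square settles the case of perfect perception.
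\end{abstract}

\section{Introduction}

The rate-distortion-perception (RDP) function of Blau and Michaeli~\cite{BM} is the least mutual information between a source and a reconstruction that is close to it in two senses: sample by sample, and in distribution. Its meaning as a compression rate is established in~\cite{TW,CY}, and a recent survey is~\cite{CK}.

For a scalar Gaussian source, the RDP function was found by Zhang \emph{et al.}~\cite{Zhang}. Serra \emph{et al.}~\cite{Serra} study vector sources with jointly Gaussian reconstructions, and obtain an algorithm together with a closed form at perfect perception. Qian \emph{et al.}~\cite{Qian} solve the vector problem over all reconstructions, for the Kullback-Leibler (KL) divergence and for the Wasserstein-2 distance. Their proof has three stages, each with an argument specific to the perception metric. The reconstruction is first replaced by a jointly Gaussian one, using a conditional maximum-entropy lemma and, for the Wasserstein-2 distance, a Gaussian copy of an optimal coupling. The resulting matrix problem is then diagonalized by Hadamard's inequality or by tensorization. Finally, perturbation arguments exclude the boundary points at which the constraints fail to be differentiable, and the Karush-Kuhn-Tucker (KKT) conditions are solved.

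A second route exists for the Wasserstein-2 distance. Qu \emph{et al.}~\cite{Qu} obtain a finite-dimensional program that also allows limited common randomness, and Wang \emph{et al.}~\cite{Wang} solve it. This route bounds second moments of the conditional mean of the source, and it returns to the RDP function through the optimal transport theorem of Freirich \emph{et al.}~\cite{Freirich}. It does not cover the KL divergence.

This paper reproves the main results of~\cite{Qian}, namely its Theorems 2--6 and Corollary 1, in two short steps that serve both metrics. The first step reads two numbers per component off an arbitrary reconstruction and observes that they are already a feasible point of the final program. The first two stages of~\cite{Qian} thereby become one entropy bound and the Cauchy-Schwarz inequality, and the optimality of Gaussian reconstruction is a by-product. The second step is an algebraic identity that displays the global minimizer of the Lagrangian. It replaces the perturbation arguments and the two KKT systems. As in~\cite{Qian}, the existence of Lagrange multipliers comes from Slater's condition.

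The results are those of~\cite{Qian}, and the individual tools are classical. Bounding the entropy of a regression residual is a form of Shannon's lower bound. Its closest use to ours is in the proof of~\cite[Th.~2]{Qu}; we apply it to the reconstruction itself, so that conditional means and transport plans never enter. The test channel is that of~\cite{Qian}, written as a scaled copy of the source as in~\cite[Sec.~III]{Zou}. The identity is the arithmetic-geometric mean inequality with its remainder. Its parameter occurs in~\cite{Qian} as a substitution for solving the Wasserstein-2 KKT system, and related quadratic certificates are known when both marginals are fixed Gaussians~\cite{Janati},~\cite[Sec.~II]{Zou}.

Section~\ref{sec:model} sets up the problem and states the textbook facts that we use. Section~\ref{sec:rwf} recalls reverse water-filling, which motivates the argument. Section~\ref{sec:rdp} presents the results, and the appendices contain the proofs.

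Notation: Differential entropy and mutual information are written $h(\cdot)$ and $I(\cdot\,;\cdot)$, and $p_X$ is the law of $X$. Logarithms are natural, $[x]^+=\max\{x,0\}$, and sums over $\ell$ run from $1$ to $L$.

\section{System Model and Preliminaries}\label{sec:model}

The source is $X\sim\mathcal{N}(0,\Sigma_X)$ on $\mathbb{R}^L$, where $\Sigma_X$ has eigenvalues $\lambda_1,\ldots,\lambda_L>0$. The perception metric $\phi(p_X,p_{\hX})$ is one of
\begin{equation}
\KL(p_{\hX}\|p_X)
\qquad\text{and}\qquad
W_2^2(p_X,p_{\hX})=\inf_{\pi}\E_\pi\|X-\hX\|^2,
\end{equation}
where $\pi$ ranges over the couplings of $p_X$ and $p_{\hX}$.

\begin{definition}[Information RDP Function]
For $D>0$ and $0\le P\le\infty$,
\begin{equation}\label{eq:RDP}
R(D,P)=\inf_{p_{\hX|X}}\left\{I(X;\hX):\ \E\|X-\hX\|^2\le D,\ \ \phi(p_X,p_{\hX})\le P\right\}.
\end{equation}
\end{definition}

Applying one orthogonal matrix to both $X$ and $\hX$ changes none of the three quantities in~\eqref{eq:RDP}. We therefore work in an eigenbasis of $\Sigma_X$, where the components $X_\ell\sim\mathcal{N}(0,\lambda_\ell)$ are independent.

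Besides the basic rules for entropy and mutual information, we use two textbook facts.

\emph{Maximum entropy}~\cite[Sec.~8.6]{Cover}: If a random vector $V$ in $\mathbb{R}^L$ has finite second moments, then
\begin{equation}\label{eq:maxent}
h(V)\le\frac12\sum_\ell\log\left(2\pi e\,\E[V_\ell^2]\right),
\end{equation}
where $h(V)=-\infty$ if $V$ has no density. Equality holds for independent zero-mean Gaussian components.

\emph{Slater's theorem}~\cite[Sec.~8.3, Th.~1]{Luenberger}: Let $f,g_1,\ldots,g_m$ be real convex functions on a convex set $\mathcal{C}$. Suppose that some point of $\mathcal{C}$ has all $g_i<0$, and that the infimum of $f$ subject to all $g_i\le0$ is finite. Then there are $\nu_i\ge0$ such that every optimal solution $x^*$ minimizes $f+\sum_i\nu_ig_i$ over $\mathcal{C}$ and satisfies $\nu_ig_i(x^*)=0$ for all $i$.

\section{Traditional Reverse Water-Filling}\label{sec:rwf}

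For $P=\infty$ and $D<\sum_\ell\lambda_\ell$, the classical answer~\cite[Sec.~10.3]{Cover} is
\begin{equation}\label{eq:rwf}
R(D,\infty)=\frac12\sum_\ell\log\frac{\lambda_\ell}{\gamma_\ell},
\qquad
\gamma_\ell=\min\left\{\frac1{2\nu_1},\lambda_\ell\right\},
\end{equation}
where the water level $1/(2\nu_1)$ is set by $\sum_\ell\gamma_\ell=D$. Its converse applies~\eqref{eq:maxent} to the error $X-\hX$. This is tight because the optimal test channel has the form $X_\ell=\hX_\ell+U_\ell$, with $U$ Gaussian and independent of $\hX$.

A perception constraint raises the variance of $\hX_\ell$, and the optimal test channel becomes $X_\ell=\theta_\ell\hX_\ell+U_\ell$ for some slope $\theta_\ell$. Our proof is the classical one with $X_\ell-\theta_\ell\hX_\ell$ in place of the error. Formula~\eqref{eq:rwf} is not assumed below; it is recovered as a special case.

\section{Rate-Distortion-Perception Function}\label{sec:rdp}

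\subsection{RDP Function and Optimality of Gaussian Reconstruction}

For $0<\gamma\le\lambda_\ell$ and $\hl\ge0$, define
\begin{align}
D_\ell(\gamma,\hl)&=\lambda_\ell-2\sqrt{\hl(\lambda_\ell-\gamma)}+\hl,\\
P_\ell(\hl)&=
\begin{cases}
\dfrac12\left(\dfrac{\hl}{\lambda_\ell}-1+\log\dfrac{\lambda_\ell}{\hl}\right)&\text{for the KL divergence},\\[3mm]
\left(\sqrt{\lambda_\ell}-\sqrt{\hl}\right)^2&\text{for the Wasserstein-2 distance},
\end{cases}
\end{align}
with $P_\ell(0)=\infty$ in the KL case.

\begin{theorem}[{\cite[Ths.~2, 3 and 5]{Qian}}]\label{thm:program}
For either perception metric, $D>0$ and $0\le P\le\infty$,
\begin{subequations}\label{eq:program}
\begin{align}
R(D,P)=\min_{0<\gamma_\ell\le\lambda_\ell,\ \hl_\ell\ge0}\quad&\frac12\sum_\ell\log\frac{\lambda_\ell}{\gamma_\ell}\label{eq:obj}\\
\text{s.t.}\quad&\sum_\ell D_\ell(\gamma_\ell,\hl_\ell)\le D,\label{eq:cD}\\
&\sum_\ell P_\ell(\hl_\ell)\le P.\label{eq:cP}
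\end{align}
\end{subequations}
Moreover, the infimum in~\eqref{eq:RDP} is attained by a zero-mean $\hX$ that is jointly Gaussian with $X$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:program}.
\end{IEEEproof}

\subsection{Generalized Reverse Water-Filling}

The two metrics can be treated together. The derivative $P_\ell'(\hl)$ equals $\frac12(1/\lambda_\ell-1/\hl)$ for one and $1-(\lambda_\ell/\hl)^{1/2}$ for the other. In both cases,
\begin{equation}\label{eq:Pprime}
P_\ell'\text{ is continuous and strictly increasing on }(0,\infty),\qquad P_\ell'(0+)=-\infty,\qquad P_\ell'(\lambda_\ell)=0.
\end{equation}

For multipliers $\nu_1,\nu_2\ge0$, component $\ell$ contributes
\begin{equation}
G_\ell(\gamma,\hl)=\frac12\log\frac{\lambda_\ell}{\gamma}+\nu_1D_\ell(\gamma,\hl)+\nu_2P_\ell(\hl)
\end{equation}
to the Lagrangian of~\eqref{eq:program}, where the last term is omitted if $\nu_2=0$. The two variables interact only through the square root in $D_\ell$, which we absorb into a square. For every $\theta>0$,
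\begin{align}
G_\ell(\gamma,\hl)={}&\left[\frac12\log\frac{\lambda_\ell}{\gamma}+\frac{\nu_1\gamma}{\theta}\right]
+\left[\nu_1(1-\theta)\hl+\nu_2P_\ell(\hl)\right]\nonumber\\
&+\frac{\nu_1}{\theta}\left[\sqrt{\lambda_\ell-\gamma}-\theta\sqrt{\hl}\right]^2
+\nu_1\left(1-\frac1\theta\right)\lambda_\ell,\label{eq:square}
\end{align}
as one sees by expanding the square. The last term is a constant. For $\nu_1,\nu_2>0$, the first two terms are strictly convex functions of one variable each. They are stationary, and the third term vanishes, when respectively
\begin{subequations}\label{eq:system}
\begin{align}
\gamma&=\frac{\theta}{2\nu_1},\label{eq:a}\\
\theta&=1+\frac{\nu_2}{\nu_1}P_\ell'(\hl),\label{eq:b}\\
\lambda_\ell&=\gamma+\theta^2\hl.\label{eq:c}
\end{align}
\end{subequations}
The free parameter $\theta$ can be chosen so that all three terms are minimized at once.

\begin{lemma}\label{lem:min}
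For $\nu_1>0$ and $\nu_2\ge0$, the function $G_\ell$ has exactly one minimizer on $(0,\lambda_\ell]\times[0,\infty)$.
\begin{enumerate}
\item If $\nu_2>0$, then~\eqref{eq:system} has exactly one solution in positive numbers $\gamma,\hl,\theta$, and $(\gamma,\hl)$ is the minimizer.
\item If $\nu_2=0$, then the minimizer is $\gamma=\min\{1/(2\nu_1),\lambda_\ell\}$, $\hl=\lambda_\ell-\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:min}.
\end{IEEEproof}

In the first case,~\eqref{eq:c} gives $\gamma<\lambda_\ell$. This is why an active perception constraint leaves no component uncoded once the total rate is positive.

We call~\eqref{eq:cD} or~\eqref{eq:cP} \emph{active} if deleting it lowers the value of~\eqref{eq:program}, and \emph{inactive} otherwise. Since the minimum is attained, this agrees with the definition in~\cite{Qian}. The strict feasibility assumed there amounts to $D,P>0$.

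\begin{theorem}[{\cite[Ths.~4 and 6]{Qian}}]\label{thm:solution}
For either perception metric, $D>0$ and $0<P\le\infty$, the optimal solutions $\{\gamma_\ell^*,\hl_\ell^*\}$ of~\eqref{eq:program} are as follows.
\begin{enumerate}
\item Suppose that both constraints are active. Then there are $\nu_1,\nu_2>0$ for which the positive solutions of~\eqref{eq:system}, $\ell=1,\ldots,L$, satisfy~\eqref{eq:cD} and~\eqref{eq:cP} with equality. For any such $\nu_1,\nu_2$, they form the unique optimal solution. All components have positive rate.
\item Suppose that only the distortion constraint is active. Then $\gamma_\ell^*=\min\{1/(2\nu_1),\lambda_\ell\}$ and $\hl_\ell^*=\lambda_\ell-\gamma_\ell^*$, where $\nu_1>0$ satisfies
\begin{equation}\label{eq:level}
\sum_\ell\left[\lambda_\ell-\frac1{2\nu_1}\right]^+=\sum_\ell\lambda_\ell-D.
\end{equation}
\item Suppose that the distortion constraint is inactive. Then $\gamma_\ell^*=\lambda_\ell$, so all rates are zero, and the optimal $\{\hl_\ell^*\}$ are exactly the nonnegative vectors with $\sum_\ell(\lambda_\ell+\hl_\ell^*)\le D$ and $\sum_\ell P_\ell(\hl_\ell^*)\le P$.
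\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:solution}.
\end{IEEEproof}

\subsection{Water Levels with KL Divergence or Wasserstein-2 Distance as Perception Metric}

The explicit expressions in~\cite{Qian} for the first case of Theorem~\ref{thm:solution} result from substituting $P_\ell'$ into~\eqref{eq:system}.

For the KL divergence,~\eqref{eq:a} and~\eqref{eq:c} give
\begin{equation}
\hl_\ell^*=\frac{\lambda_\ell-\gamma_\ell^*}{4\nu_1^2(\gamma_\ell^*)^2}.
\end{equation}
After clearing denominators,~\eqref{eq:b} then says that $\gamma_\ell^*$ is a root of $q(\gamma)=A\gamma^2+B\gamma-C$, where
\begin{equation*}
A=4\lambda_\ell\nu_1^2(\nu_2-1),\qquad
B=\nu_2+2\lambda_\ell\nu_1+4\lambda_\ell^2\nu_1^2,\qquad
C=\lambda_\ell(\nu_2+2\lambda_\ell\nu_1).
\end{equation*}
Since $q(0)<0<4\lambda_\ell^3\nu_1^2\nu_2=q(\lambda_\ell)$, the root in $(0,\lambda_\ell)$ is the one at which $q$ increases:
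\begin{equation}
\gamma_\ell^*=\frac{2C}{B+\sqrt{B^2+4AC}}.
\end{equation}
For $\nu_2\ne1$ this equals $(\sqrt{B^2+4AC}-B)/(2A)$, the form given in~\cite[Th.~4]{Qian}.

For the Wasserstein-2 distance,~\eqref{eq:a}--\eqref{eq:c} become, in order,
\begin{equation}
\gamma_\ell^*=\frac{\theta_\ell}{2\nu_1},\qquad
\hl_\ell^*=\frac{\lambda_\ell}{\left(1+(1-\theta_\ell)\nu_1/\nu_2\right)^2},\qquad
\frac{\theta_\ell}{1+(1-\theta_\ell)\nu_1/\nu_2}=\sqrt{1-\frac{\theta_\ell}{2\nu_1\lambda_\ell}},
\end{equation}
as in~\cite[Th.~6]{Qian}. At any root of the last equation, both $\theta_\ell$ and $1+(1-\theta_\ell)\nu_1/\nu_2$ are positive. Each root thus yields a positive solution of~\eqref{eq:system}, so the root is unique by Lemma~\ref{lem:min}.

\subsection{Perceptually Perfect Reconstruction}

At $P=0$ the program is not strictly feasible, so Theorem~\ref{thm:solution} does not apply. The identity~\eqref{eq:square} handles this case directly.

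\begin{corollary}[{\cite[Cor.~1]{Qian}; see also~\cite{Serra}}]\label{cor:zero}
For either perception metric and $0<D<2\sum_\ell\lambda_\ell$,
\begin{equation}\label{eq:zero}
R(D,0)=\frac12\sum_\ell\log\frac{\lambda_\ell}{\gamma_\ell^*},
\qquad
\gamma_\ell^*=\frac{2\lambda_\ell}{1+\sqrt{1+16\nu_1^2\lambda_\ell^2}},
\end{equation}
where $\nu_1>0$ is determined by $\sum_\ell D_\ell(\gamma_\ell^*,\lambda_\ell)=D$. For $D\ge2\sum_\ell\lambda_\ell$, we have $R(D,0)=0$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:zero}.
\end{IEEEproof}

\section{Conclusions}

Under squared-error distortion and either of the two perception metrics, the RDP function of a Gaussian vector source follows from the classical reverse water-filling argument once each component is given a regression slope. Choosing the slope by least squares gives the converse for arbitrary reconstructions. Choosing it to complete a square in the Lagrangian gives the water levels.

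\appendices

\section{Proof of Theorem~\ref{thm:program}}\label{app:program}

\subsection{Converse}

Let $\hX$ be any reconstruction that satisfies the constraints in~\eqref{eq:RDP} and has $I(X;\hX)<\infty$. It need not be Gaussian or centered. Its second moments are finite by the distortion constraint. Put
\begin{equation*}
\hl_\ell=\E[\hX_\ell^2],\qquad
\theta_\ell=\frac{\E[X_\ell\hX_\ell]}{\hl_\ell},\qquad
U_\ell=X_\ell-\theta_\ell\hX_\ell,\qquad
\gamma_\ell=\E[U_\ell^2]=\lambda_\ell-\theta_\ell^2\hl_\ell,
\end{equation*}
with $\theta_\ell=0$ if $\hl_\ell=0$.

\emph{Rate:} Since $X-U$ is a function of $\hX$, the bound~\eqref{eq:maxent} for $U$ gives
\begin{equation}
I(X;\hX)=h(X)-h(U|\hX)\ge h(X)-h(U)\ge\frac12\sum_\ell\log\frac{\lambda_\ell}{\gamma_\ell}.
\end{equation}
In particular, $0<\gamma_\ell\le\lambda_\ell$.

\emph{Distortion:} Since $|\theta_\ell|\hl_\ell=\sqrt{\hl_\ell(\lambda_\ell-\gamma_\ell)}$,
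\begin{equation}
\E\|X-\hX\|^2=\sum_\ell\left(\lambda_\ell-2\theta_\ell\hl_\ell+\hl_\ell\right)\ge\sum_\ell D_\ell(\gamma_\ell,\hl_\ell).
\end{equation}

\emph{Perception:} Writing out the density of $X$ and applying~\eqref{eq:maxent} to $\hX$ gives
\begin{equation}\label{eq:KLbound}
\KL(p_{\hX}\|p_X)=-h(\hX)+\frac12\sum_\ell\left(\log(2\pi\lambda_\ell)+\frac{\hl_\ell}{\lambda_\ell}\right)
\ge\frac12\sum_\ell\left(\frac{\hl_\ell}{\lambda_\ell}-1+\log\frac{\lambda_\ell}{\hl_\ell}\right).
\end{equation}
For every coupling $\pi$, the Cauchy-Schwarz inequality gives $\E_\pi[X_\ell\hX_\ell]\le(\lambda_\ell\hl_\ell)^{1/2}$, so
\begin{equation}
\E_\pi\|X-\hX\|^2\ge\sum_\ell\left(\sqrt{\lambda_\ell}-\sqrt{\hl_\ell}\right)^2.
\end{equation}
Hence $\phi(p_X,p_{\hX})\ge\sum_\ell P_\ell(\hl_\ell)$ for both metrics.

Thus $\{\gamma_\ell,\hl_\ell\}$ is feasible in~\eqref{eq:program}, and its objective value is at most $I(X;\hX)$.

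\subsection{Achievability}

The program is feasible: take $\hl_\ell=\lambda_\ell$ and $\gamma_\ell$ small. Its minimum is attained by compactness, because a bound on~\eqref{eq:obj} keeps each $\gamma_\ell$ away from $0$, constraint~\eqref{eq:cD} bounds each $\hl_\ell$, and both constraints are closed. Take a minimizer and a standard Gaussian vector $N$ independent of $X$, and set
\begin{equation}
Y_\ell=\sqrt{1-\gamma_\ell/\lambda_\ell}\,X_\ell+\sqrt{\gamma_\ell}\,N_\ell,
\qquad
\hX_\ell=\sqrt{\hl_\ell/\lambda_\ell}\,Y_\ell.
\end{equation}
Then $Y$ has the law of $X$, and
\begin{equation*}
I(X;\hX)\le I(X;Y)=\frac12\sum_\ell\log\frac{\lambda_\ell}{\gamma_\ell},
\qquad
\E\|X-\hX\|^2=\sum_\ell D_\ell(\gamma_\ell,\hl_\ell).
\end{equation*}
Also $\phi(p_X,p_{\hX})\le\sum_\ell P_\ell(\hl_\ell)$. For the KL divergence,~\eqref{eq:KLbound} is an equality because $\hX$ has independent zero-mean Gaussian components. For the Wasserstein-2 distance, use the coupling $(Y,\hX)$. This zero-mean, jointly Gaussian $\hX$ is therefore feasible in~\eqref{eq:RDP} and meets the converse bound.\hfill$\blacksquare$

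\section{Proof of Lemma~\ref{lem:min}}\label{app:min}

It suffices to find $\theta>0$ and a point $(\gamma,\hl)$ of the domain that satisfies~\eqref{eq:a} and~\eqref{eq:c} and minimizes the second term of~\eqref{eq:square}. Such a point minimizes all three terms, and hence $G_\ell$. Every minimizer of $G_\ell$ must then minimize all three terms for this $\theta$. The first term determines $\gamma$, and the vanishing square then determines $\hl$, so the minimizer is unique.

Let $\nu_2>0$. Equations~\eqref{eq:a} and~\eqref{eq:c} make $\theta$ the positive root of
\begin{equation}
\theta^2\hl+\frac{\theta}{2\nu_1}=\lambda_\ell.
\end{equation}
This root is a positive, continuous, decreasing function of $\hl>0$, and it is less than $1$ at $\hl=\lambda_\ell$. By~\eqref{eq:Pprime}, the right side of~\eqref{eq:b} increases strictly and continuously from $-\infty$, and it equals $1$ at $\hl=\lambda_\ell$. The two functions therefore cross exactly once, which gives the unique positive solution of~\eqref{eq:system}. It lies in the domain by~\eqref{eq:c}, and it minimizes the convex second term by~\eqref{eq:b}.

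Let $\nu_2=0$. Take $\theta=\min\{1,2\nu_1\lambda_\ell\}$, $\gamma=\theta/(2\nu_1)$ and $\hl=\lambda_\ell-\gamma$. Then $\theta=1$ or $\hl=0$. Either way,~\eqref{eq:c} holds and the nonnegative second term $\nu_1(1-\theta)\hl$ is zero.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:solution}}\label{app:solution}

Without~\eqref{eq:cD}, the value of the program is $0$, attained at $\gamma_\ell=\hl_\ell=\lambda_\ell$. So the distortion constraint is inactive exactly when $R(D,P)=0$. The optimal solutions are then the feasible points with all $\gamma_\ell=\lambda_\ell$, which is case 3.

The program is convex, by~\eqref{eq:Pprime} and the concavity of the geometric mean of $\hl$ and $\lambda_\ell-\gamma$. The point with $\hl_\ell=\lambda_\ell$ and $\gamma_\ell$ small is strictly feasible. Slater's theorem gives $\nu_1,\nu_2\ge0$, with $\nu_2=0$ if $P=\infty$, such that every optimal solution has the following property:\footnote{For the KL divergence and $P<\infty$, the theorem is applied on the set where all $\hl_\ell>0$. Minimality extends to $\hl_\ell=0$, because there $G_\ell$ is infinite if $\nu_2>0$ and continuous if $\nu_2=0$.}
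\begin{itemize}
\item[($*$)] it minimizes $\sum_\ell G_\ell$, and it meets with equality each constraint whose multiplier is positive.
\end{itemize}
Comparing values of $\sum_\ell G_\ell$ shows that a point with property ($*$) has the least rate among all points that obey the constraints with positive multipliers. A constraint with zero multiplier can therefore be deleted without lowering the value. In other words, active constraints have positive multipliers.

In case 1, we thus have $\nu_1,\nu_2>0$. Lemma~\ref{lem:min} identifies every optimal solution with the positive solutions of~\eqref{eq:system}, both constraints are equalities, and $\gamma_\ell^*<\lambda_\ell$ by~\eqref{eq:c}. Any other positive pair of multipliers that gives equality in both constraints produces a feasible point with property ($*$) for that pair, and this point is optimal by the same comparison.

In case 2, every optimal solution is also optimal for $P=\infty$. The value of that program is positive, so its distortion constraint is active, and its multipliers satisfy $\nu_1>0=\nu_2$. Lemma~\ref{lem:min} gives the stated $\gamma_\ell^*$ and $\hl_\ell^*$. Since $D_\ell(\gamma,\lambda_\ell-\gamma)=\gamma$, equality in~\eqref{eq:cD} reads $\sum_\ell\gamma_\ell^*=D$, which is~\eqref{eq:level}.\hfill$\blacksquare$

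\section{Proof of Corollary~\ref{cor:zero}}\label{app:zero}

For $P=0$, constraint~\eqref{eq:cP} says that $\hl_\ell=\lambda_\ell$ for all $\ell$. If $D\ge2\sum_\ell\lambda_\ell$, then $\gamma_\ell=\lambda_\ell$ is feasible and the rate is zero.

Otherwise, as $\nu_1$ runs from $0$ to $\infty$, the number $\gamma_\ell^*$ in~\eqref{eq:zero} decreases strictly and continuously from $\lambda_\ell$ to $0$. Hence exactly one $\nu_1>0$ gives total distortion $D$. With $\theta=2\nu_1\gamma_\ell^*$ and $\hl=\lambda_\ell$, the number $\gamma_\ell^*$ satisfies~\eqref{eq:a} and~\eqref{eq:c}. The second term of~\eqref{eq:square} is now constant, so $\gamma_\ell^*$ minimizes $\frac12\log(\lambda_\ell/\gamma)+\nu_1D_\ell(\gamma,\lambda_\ell)$. Summing over $\ell$ shows that no feasible point has a smaller rate.\hfill$\blacksquare$

\end{document}
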